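# The exact limit of feedback-based optimization under model mismatch

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feedback-based optimization steers a physical system to a good steady state using measurements and an inexact Jacobian. Existing theory tests whether a given scheme converges, and much recent work seeks to do better by learning the system online. We determine the best scalable guarantee, relative to the global optimum, that any algorithm can give. For networks of identical units with smooth convex costs, convex input constraints and block-structured Lipschitz model error, it is the value of a convex program with two variables per uncertainty block. A robustly monotone loop that never updates its model attains this value, to any accuracy, with a number of measurements independent of the network size. Every better guarantee requires exponentially many measurements, even if each returns the exact Jacobian. For plants without network structure, we show that dividing the nominal Jacobian by an explicit number $1+\kappa$ makes approximate gradient descent converge at every level of mismatch. The resulting cost is within a factor $1+\kappa$ of the global optimum, and this factor is sharp.

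## I. Introduction

The operator of a large engineering system wishes to minimize a cost $f(u)+g(y)$ over inputs $u\in\mathcal U$, but knows the steady-state map $y=\pi(u)$ only approximately. Feedback-based optimization replaces evaluations of $\pi$ by measurements [2]. Its simplest form is the online approximate gradient (OAG) algorithm

$$u_{k+1}=\operatorname{Proj}_{\mathcal U}\big(u_k-\tau F(u_k)\big),\qquad F(u)=\nabla f(u)+\hat\Pi^{\mathsf T}\nabla g(\pi(u)),\tag{1}$$

where the constant matrix $\hat\Pi$ stands in for the Jacobian $\partial\pi$. Colombino, Simpson-Porco and Bernstein [1] gave linear matrix inequalities (LMIs) certifying that $F$ is strongly monotone over a whole class of plants. Then (1) converges, and they bound the distance from its limit to a KKT point. They proposed as open directions the design of $\hat\Pi$ and the analysis of algorithms that exploit the model and the measurements more fully.

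Later work includes convex synthesis of low-gain integral controllers [3], suboptimality bounds for decoupled sensitivities [4], and regularization for stability and robustness [5], [6]. Other schemes estimate the sensitivity online [7] or work without a model [8], [9]. For nonconvex problems, the model-free guarantees concern stationarity. These results evaluate particular schemes. To our knowledge, it has remained open how much of the loss relative to the global optimum is unavoidable, and whether learning the plant reduces it.

We settle both questions for a broad class of problems. Specifically, we

- characterize exactly the guarantees that are achievable with subexponentially many measurements, and show that fixed-model, robustly monotone feedback achieves all of them (Theorem 1);
- design $\hat\Pi$ so that (1) converges however large the mismatch is, with a sharp approximation ratio for the nonconvex steady-state problem (Theorem 2);
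- compute the optimal ratio for quadratic costs by one semidefinite program, and in closed form for least squares (Proposition 6 and Theorem 3).

Limits that hold for all controllers have a long history [10], [11]. Here the unknown is a fixed static map, which could eventually be learned, so the limit concerns the number of measurements. Exponential lower bounds for global optimization are classical [15], and our contribution is the exact level at which they begin. The pattern of a relaxation gap that equals a hardness threshold comes from combinatorial optimization [16], [17]. Lemma 1 is a Kirszbraun-type extension result [13] and is in essence a nonexpansive version of a theorem of Martínez-Legaz and Svaiter [14]. The coupling of our multipliers has the form familiar from gain scheduling [12].

*Notation:* $|\cdot|$ is the Euclidean norm and $\operatorname{Var}X=\mathbb E|X-\mathbb EX|^2$. Bold letters denote stacks $\mathbf x=(x^1,\dots,x^N)$, with the averaged inner product $\langle\mathbf x,\mathbf q\rangle=\frac1N\sum_i (x^i)^{\mathsf T}q^i$ and norm $\|\cdot\|$. Operator norms are also written $\|\cdot\|$. A map defined for one component acts on a stack componentwise, and a scalar function of one component is averaged over the stack.

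## II. Preliminaries

We collect four standard facts. A map $F$ is $\rho$-strongly monotone for a given inner product if $\langle F(x)-F(x'),x-x'\rangle\ge\rho\langle x-x',x-x'\rangle$ for all $x,x'$, where $\rho>0$.

**Proposition 1 (Projection algorithm [18, Thm. 12.1.2]).** *Let $F$ be $\rho$-strongly monotone and $\Lambda$-Lipschitz on a closed convex set $\mathcal U$, and let $0<\tau<2\rho/\Lambda^2$. Then $u_{k+1}=\operatorname{Proj}_{\mathcal U}(u_k-\tau F(u_k))$ converges geometrically to the unique $\bar u\in\mathcal U$ with $\langle F(\bar u),u-\bar u\rangle\ge0$ for all $u\in\mathcal U$.*

**Proposition 2 (Convex alternative [19, Thm. 21.3]).** *Let $\{h_i\}$ be any family of real-valued strongly convex functions on a Euclidean space, and let $\mathcal X$ be nonempty, closed and convex. If every finite convex combination of the $h_i$ is nonpositive somewhere in $\mathcal X$, then all the $h_i$ are nonpositive at a common point of $\mathcal X$.*

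If $g\ge0$ is convex with $L$-Lipschitz gradient, then [20, Thm. 2.1.5]

$$g(y')\ge g(y)+\nabla g(y)^{\mathsf T}(y'-y)+\tfrac1{2L}|\nabla g(y')-\nabla g(y)|^2,\qquad |\nabla g|^2\le2Lg.\tag{2}$$

Finally, let $\mathbf e$ have independent centered components with $|e^i|\le D$. For fixed $\mathbf q$ and $\theta>0$, Hoeffding's inequality [21] gives

$$\Pr\Big[\langle\mathbf e,\mathbf q\rangle\ge\theta\sqrt{1+\|\mathbf q\|^2}\Big]\le e^{-N\theta^2/(2D^2)}.\tag{3}$$

## III. Learning-based vs fixed-model feedback

A *unit* consists of an input set $\mathcal U\subseteq\mathbb R^n$, costs $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^m\to\mathbb R$, a nominal Jacobian $\Pi$, and matrices $B_j,C_j$ for $j=1,\dots,r$. A *plant of size $N$* is a map

$$\mathbf y=\pi(\mathbf u)=\Pi\mathbf u+\sum_{j=1}^rB_j\mathbf v_j,\qquad \mathbf v_j=\delta_j(C_j\mathbf u),\qquad\|\partial\delta_j\|\le1.\tag{4}$$

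The unknown $C^1$ maps $\delta_j$ act on whole stacks and may couple all units. Their offsets are arbitrary and represent constant disturbances. A unit may itself be a heterogeneous system with a dense $\Pi$. For $N=r=1$, $B_1=I$ and $C_1=\gamma I$, we obtain the class $\|\partial\pi-\Pi\|\le\gamma$ of [1, Sec. V-B].

Put $B=[B_1\cdots B_r]$, $C=[C_1^{\mathsf T}\cdots C_r^{\mathsf T}]^{\mathsf T}$, $\mathcal Z=\{(u,v):u\in\mathcal U\}$, and

$$\Phi(u,v)=f(u)+g(\Pi u+Bv).$$

The average cost on a plant is $J(\mathbf u)=\Phi(\mathbf u,\mathbf v)$. It is nonconvex in general, and $J^\star$ denotes its global minimum over $\mathcal U^N$.

**Assumption 1.**

1. The costs $f,g$ are nonnegative and convex, with Lipschitz gradients.
2. The set $\mathcal U$ is closed, convex and contains $0$. Either it is bounded, or it is a polyhedron and $f$ is strongly convex.
3. The matrices $B$ and $C$ have full column rank.
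4. No block is idle: for each $j$, $C_j\mathcal U\ne\{0\}$ and $\nabla_{v_j}\Phi$ is not identically zero on $\mathcal Z$.

In particular, the residual $\mathbf v$ can be recovered from $\mathbf y-\Pi\mathbf u$.

### A. Arbitrary algorithms

An *algorithm with $T$ measurements* knows the unit and $N$. It applies $T$ inputs in $\mathcal U^N$, chosen adaptively and possibly at random, and then returns $\hat{\mathbf u}\in\mathcal U^N$. Each measurement reveals $\pi$ and all its existing derivatives at the applied input. Memory and computation are unlimited. This covers sensitivity estimation, model-free methods and exact gradient descent.

**Definition 1 (Attainable guarantee).** Let $R\ge1$ and $c\in\mathbb R$. The pair $(R,c)$ is *attainable* if, for every $\varepsilon>0$, there are algorithms with $e^{o(N)}$ measurements that achieve

$$J(\hat{\mathbf u})\le RJ^\star+c+\varepsilon(1+J^\star)\tag{5}$$

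with probability at least $1/2$ on every plant of size $N$.

The case $R=1$ measures regret, and the case $c=0$ measures the approximation ratio.

### B. Fixed-model feedback

Choose weights $\lambda_j>0$ and $\nu_j\ge0$, and let $\mathcal I=\{j:\nu_j>0\}$ be the set of *probed* blocks. A *command* is a point

$$x=(u,(s_j)_{j\in\mathcal I})\in\mathcal X:=\mathcal U\times\prod_{j\in\mathcal I}C_j\mathcal U.$$

A *reading* is a vector $\xi=(v,(v_j')_{j\in\mathcal I})$, where $v_j'$ has the size of $v_j$. By Assumption 1, $\mathcal X$ is closed and convex, and the following formulas define norms:

$$|x|_P^2=\sum_j\lambda_j|C_ju|^2+\sum_{j\in\mathcal I}\nu_j|s_j|^2,\qquad|\xi|_P^2=\sum_j\lambda_j|v_j|^2+\sum_{j\in\mathcal I}\nu_j|v_j'|^2.$$

For a pair $\omega=(x,\xi)$, put $\Phi(\omega)=\Phi(u,v)$ and $Q(\omega)=|x|_P^2-|\xi|_P^2$. We write $Q(\omega,\omega')$ for the associated bilinear form. A point $z=(u,v)\in\mathcal Z$ lifts to the pair $\hat z$ with $s_j=C_ju$ and $v_j'=v_j$.

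**Definition 2 (Certified law).** A pair $\omega$ is *safe* if

$$\Phi(\omega)+Q(\omega-\hat z)\le R\,\Phi(z)+c\qquad\text{for all }z\in\mathcal Z.\tag{6}$$

A *certified law* for $(R,c)$ is a map $K$ from readings to commands that is $1$-Lipschitz in $|\cdot|_P$ and makes every pair $(K(\xi),\xi)$ safe.

> **Algorithm 1: Fixed-model feedback**
>
> **Input:** a law $K$, a leak $\rho\in(0,\frac12]$, and $\mathbf x_0=0$.
>
> **Iterate:**
> 1. Apply $\mathbf u_k$ and record the residual $\mathbf v_k$.
> 2. For each $j\in\mathcal I$, apply any $\mathbf u'\in\mathcal U^N$ with $C_j\mathbf u'=\mathbf s_{j,k}$, and record block $j$ of the residual as $\mathbf v'_{j,k}$.
> 3. Set $\mathbf x_{k+1}=(1-\rho)K(\boldsymbol\xi_k)$.

Each unit uses only its own latest reading. No sensitivity is estimated, and the input constraints hold at all times.

### C. The exact limit

A *minorant* is an affine function

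$$\ell(u,v)=\ell_0+2\sum_j\big(p_j^{\mathsf T}v_j-\eta_j^{\mathsf T}C_ju\big),$$

together with its coefficients, such that $\ell\le\Phi$ on $\mathcal Z$. For a minorant $\ell$ and a finitely supported random point $Z=(U,V)$ of $\mathcal Z$, let

$$a_j=\operatorname{Var}(C_jU)-\operatorname{Var}(V_j),\qquad b_j=|p_j|^2-|\eta_j|^2,\qquad d=\mathbb E[\ell(Z)-R\,\Phi(Z)].$$

Informally, $b>0$ lets the model error cancel every attempt to decrease $\ell$, and $a>0$ leaves it room to hide the operating point $Z$. For $\alpha,\beta\in\mathbb R^r_{\ge0}$, define the convex function

$$\Gamma_R(\alpha,\beta)=\sup_{\ell,Z}\big\{d+\alpha^{\mathsf T}a+\beta^{\mathsf T}b\big\}.$$

**Theorem 1 (Exact limit).** *Under Assumption 1, the following statements are equivalent:*

*(i) the pair $(R,c)$ is attainable;*

*(ii) there are $\alpha,\beta\in\mathbb R^r_{>0}$ such that*

$$\Gamma_R(\alpha,\beta)\le c,\qquad\alpha_j\beta_j\ge1\quad(j=1,\dots,r);\tag{7}$$

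*(iii) for some weights, there is a certified law for $(R,c)$.*

*If they hold, Algorithm 1 achieves (5) for every $N\ge1$ with $O(\varepsilon^{-1}\log\varepsilon^{-1})$ output measurements, uniformly in $N$. No probing is needed when $r=1$.*

*If they fail, there are $\varepsilon,\chi>0$ such that, for all large $N$, every algorithm with at most $e^{\chi N}$ measurements achieves (5) with probability at most $e^{-\chi N}$ on some $C^\infty$ plant.*

The best offset for a given $R$ is therefore the value of a convex program in $2r$ variables that involves a single unit. At this value, the number of measurements required jumps from constant to exponential in $N$.

## IV. Robust monotonicity is lossless

We prove (ii)⇒(iii), then (iii)⇒(i), and finally the lower bound when (ii) fails.

### A. From multipliers to a feedback law

Suppose that (7) holds, and set $\lambda_j=1/\beta_j$ and $\nu_j=\alpha_j-\lambda_j\ge0$.

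**Lemma 1 (Safe extension).** *Let $\omega_1,\dots,\omega_k$, with $k\ge0$, be safe pairs such that $Q(\omega_i-\omega_l)\le0$ for all $i,l$. For every reading $\xi$ there is $x\in\mathcal X$ such that $\omega=(x,\xi)$ is safe and $Q(\omega-\omega_i)\le0$ for all $i$.*

*Proof.* Every required inequality is strongly convex in $x$. A finite convex combination of them has the form $\theta H+(1-\theta)H'$, where $\theta\in[0,1]$ and

$$H(\omega)=\Phi(\omega)+\mathbb EQ(\omega-\hat Z)-R\,\mathbb E\Phi(Z)-c,\qquad H'(\omega)=\mathbb EQ(\omega-\Omega).$$

Here $Z$ is finitely supported in $\mathcal Z$, and $\Omega$ is random in $\{\omega_i\}$. When $k=0$, we have $\theta=1$ and omit everything involving $\Omega$. By Proposition 2, it suffices to show that the minimum of this combination over $x\in\mathcal X$ is nonpositive.

Let $\omega=(x,\xi)$ be the minimizer, and put $e=\mathbb E\hat Z-\omega$ and $e'=\mathbb E\Omega-\omega$. Since $\lambda+\nu=\alpha$, at this point

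$$H=\Phi(\omega)+Q(e)-h,\qquad H'=Q(e')+a',$$

where $h=R\,\mathbb E\Phi(Z)+c-\alpha^{\mathsf T}a$ and $a'=\mathbb EQ(\Omega-\mathbb E\Omega)$. If $\Omega'$ is an independent copy of $\Omega$, then $a'=\frac12\mathbb EQ(\Omega-\Omega')\le0$. Hence

$$H'\le Q(e').\tag{8}$$

If $\theta=0$, the command part $e_x'$ of $e'$ vanishes, and (8) gives $H'\le0$.

Let $\theta>0$. Define a vector $\zeta$ in the space of pairs by

$$\zeta_x=e_x+\tfrac{1-\theta}\theta e_x',\qquad\zeta_{v_j}=-\tfrac{\beta_j}2\nabla_{v_j}\Phi(\omega),\qquad\zeta_{v_j'}=0.$$

The unconstrained minimizer in $s_j$ is the corresponding component of $\theta\,\mathbb E\hat Z+(1-\theta)\mathbb E\Omega$. It lies in $C_j\mathcal U$, so $\zeta_{s_j}=0$. Optimality in $u$ gives

$$\nabla_u\Phi(\omega)^{\mathsf T}(\tilde u-u)\ge2\sum_j\lambda_j(C_j\zeta_u)^{\mathsf T}C_j(\tilde u-u)\qquad(\tilde u\in\mathcal U).$$

The function $\ell(\tilde\omega)=\Phi(\omega)+2Q(\zeta,\tilde\omega-\omega)$ therefore depends only on $(\tilde u,\tilde v)$, and it is a minorant by convexity of $\Phi$. Its coefficients are $p_j=-\lambda_j\zeta_{v_j}$ and $\eta_j=-\lambda_jC_j\zeta_u$, so $\beta^{\mathsf T}b=-Q(\zeta)$.

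Applied to $(\ell,Z)$, condition (7) reads $\Phi(\omega)+2Q(\zeta,e)-Q(\zeta)\le h$. Equivalently,

$$H\le Q(e-\zeta).\tag{9}$$

Safety of the $\omega_i$ gives $\mathbb EH(\Omega)\le0$. Using $\Phi\ge\ell$, we get

$$\Phi(\omega)+2Q(\zeta,e')+Q(e-e')+a'\le h,$$

which rearranges to

$$H+H'\le2Q(e-\zeta,e').\tag{10}$$

Add (8), (9) and (10) with weights $(1-\theta)^2$, $\theta^2$ and $\theta(1-\theta)$:

$$\theta H+(1-\theta)H'\le Q\big(\theta(e-\zeta)+(1-\theta)e'\big).$$

The argument of $Q$ has zero command part, so the right side is nonpositive. ∎

**Proposition 3 (Synthesis).** *If (7) holds, a certified law exists. For $r=1$ it can be chosen with $\mathcal I=\emptyset$.*

*Proof.* Apply Lemma 1 successively along a countable dense set of readings. This defines a $1$-Lipschitz map, which extends to all readings by continuity. The inequalities (6) pass to the limit.

Constant minorants and deterministic $Z$ give $\Gamma_R(\alpha,\beta)\ge(1-R)\inf_{\mathcal Z}\Phi$. The inequality $\ell\le\Phi$ gives $\Gamma_R(0,0)\le(1-R)\inf_{\mathcal Z}\Phi$. By convexity, scaling $(\alpha,\beta)$ toward zero does not increase $\Gamma_R$. For $r=1$ we can thus arrange $\alpha\beta=1$, which means $\nu=0$. ∎

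### B. From the law to the guarantee

Let $\mathcal D$ be the map from stacked commands to stacked readings defined by the plant. By (4), it is $1$-Lipschitz in the averaged norms $\|\cdot\|_P$. Algorithm 1 is the iteration $\mathbf x_{k+1}=\mathbf x_k-G(\mathbf x_k)$, where

$$G(\mathbf x)=\mathbf x-(1-\rho)K(\mathcal D(\mathbf x)).$$

This operator is $\rho$-strongly monotone on every plant.

**Proposition 4 (Performance).** *With a certified law, Algorithm 1 converges geometrically to a unique equilibrium. For $k\ge2\rho^{-1}\log\rho^{-1}$,*

$$J(\mathbf u_k)\le RJ^\star+c+O(\rho)(1+J^\star),$$

*with a constant independent of $N$ and of the plant.*

*Proof.* The iteration is a contraction of $\mathcal X^N$ with factor $1-\rho$. Let $\bar{\mathbf x}$ be its fixed point, and put $\bar{\boldsymbol\xi}=\mathcal D(\bar{\mathbf x})$ and $\tilde{\mathbf x}=K(\bar{\boldsymbol\xi})$. Then $\bar{\mathbf x}=(1-\rho)\tilde{\mathbf x}$.

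The lift of a globally optimal operating point has the form $(\mathbf x^\star,\mathcal D(\mathbf x^\star))$. Average (6) over the units and use the Lipschitz bound on $\mathcal D$ to obtain

$$\Phi(\tilde{\mathbf u},\bar{\mathbf v})+\|\tilde{\mathbf x}-\mathbf x^\star\|_P^2-\|\bar{\mathbf x}-\mathbf x^\star\|_P^2\le RJ^\star+c.$$

Substituting the identity

$$\|\bar{\mathbf x}-\mathbf x^\star\|_P^2=(1-\rho)\|\tilde{\mathbf x}-\mathbf x^\star\|_P^2+\rho\|\mathbf x^\star\|_P^2-\rho(1-\rho)\|\tilde{\mathbf x}\|_P^2$$

yields

$$\Phi(\tilde{\mathbf u},\bar{\mathbf v})+\rho\|\bar{\mathbf x}\|_P^2\le M:=RJ^\star+c+\rho\|\mathbf x^\star\|_P^2.$$

Assumption 1 gives $|u|^2=O(1+f(u))$ on $\mathcal U$. Hence $\|\mathbf x^\star\|_P^2$, $M$ and $\|\tilde{\mathbf u}\|^2$ are all $O(1+J^\star)$.

For the stated $k$,

$$\|\boldsymbol\xi_k-\bar{\boldsymbol\xi}\|_P\le\|\mathbf x_k-\bar{\mathbf x}\|_P\le\rho^2\|\bar{\mathbf x}\|_P\le\rho\sqrt M.$$

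Also $\|\bar{\mathbf u}-\tilde{\mathbf u}\|=\rho\|\tilde{\mathbf u}\|$. Thus $(\mathbf u_k,\mathbf v_k)$ is within $O(\rho\sqrt{1+J^\star})$ of $(\tilde{\mathbf u},\bar{\mathbf v})$. The averaged function $\Phi$ has a Lipschitz gradient uniformly in $N$, and by (2) its gradient at the latter point is $O(\sqrt M)$. Therefore $J(\mathbf u_k)\le M+O(\rho)(1+J^\star)$. ∎

Each iteration uses at most $r+1$ measurements. Taking $\rho$ proportional to $\varepsilon$ proves (iii)⇒(i), with the count stated in Theorem 1.

### C. When the multipliers do not exist

Let $\mathcal M$ be the convex hull of the triples $(d,a,b)$ over all pairs $(\ell,Z)$.

**Lemma 2 (Dual witness).** *If (7) is infeasible, some $(d,a,b)\in\mathcal M$ satisfies $a>0$, $b>0$ and $d+2\sum_j\sqrt{a_jb_j}>c$.*

*Proof.* We first find a point of $\mathcal M$ with $a,b>0$. Fix $j$. Taking $V$ constant and $U$ uniform on $\{0,u\}$, where $C_ju\ne0$, gives $a\ge0$ and $a_j>0$. Next, linearize $g$ at a point $y_0$ with $B_j^{\mathsf T}\nabla g(y_0)\ne0$. Since $f(u)+\nabla g(y_0)^{\mathsf T}\Pi u$ is bounded below on $\mathcal U$, we obtain a minorant with $\eta=0$ and $p_j\ne0$. It has $b\ge0$ and $b_j>0$. Averaging over $j$ gives the desired point.

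Suppose the lemma fails. Then $\mathcal M$ misses the open convex set

$$\mathcal O=\Big\{(d,a,b):a,b>0,\ d+2\sum_j\sqrt{a_jb_j}>c\Big\}.$$

Some nonzero functional $\theta d+\alpha^{\mathsf T}a+\beta^{\mathsf T}b$ has its supremum on $\mathcal M$ at most its infimum on $\mathcal O$. Its coefficients are nonnegative because $\mathcal O$ is upward closed. If $\theta=0$, the infimum is $0$, which contradicts the first paragraph.

We may thus take $\theta=1$. The infimum is then

$$c+\sum_j\inf_{a_j,b_j>0}\big(\alpha_ja_j+\beta_jb_j-2\sqrt{a_jb_j}\big).$$

It is finite only if every $\alpha_j\beta_j\ge1$, and in that case it equals $c$. Hence (7) holds, a contradiction. ∎

**Proposition 5 (Lower bound).** *If (7) is infeasible, the last assertion of Theorem 1 holds.*

*Proof.* We construct an affine decoy on which every input is expensive. We then modify it along a random direction so that it passes near a cheap operating point.

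*Step 1: the random point.* Write the witness of Lemma 2 as a mixture of finitely many pairs $(\ell_l,Z_l)$ with weights $\vartheta_l$. Choose $0<t_j<\sqrt{a_jb_j}$ such that

$$\Delta:=d+2\sum_jt_j-c>0.$$

Label the units so that label $l$ has frequency $\vartheta_l+O(1/N)$. Let $\boldsymbol\ell$ be the average of their minorants, with stacked coefficients $\mathbf p_j,\boldsymbol\eta_j$.

Draw $\mathbf Z=(\mathbf U,\mathbf V)$ with independent components, using the law of $Z_l$ at label $l$. Let $(\bar{\mathbf u},\bar{\mathbf v})=\mathbb E\mathbf Z$, and put

$$\mathbf e_j=C_j(\mathbf U-\bar{\mathbf u}),\qquad\mathbf h_j=\mathbf V_j-\bar{\mathbf v}_j.$$

Their components are bounded by a constant $D$. By the law of large numbers, the Gram matrices of $(\boldsymbol\eta_j,\mathbf e_j)$ and $(\mathbf p_j,\mathbf h_j)$ converge in probability. Their limits satisfy

$$\langle\boldsymbol\eta_j,\mathbf e_j\rangle=\langle\mathbf p_j,\mathbf h_j\rangle=0,\qquad\|\mathbf e_j\|^2-\|\mathbf h_j\|^2=a_j,\qquad\|\mathbf p_j\|^2-\|\boldsymbol\eta_j\|^2=b_j.\tag{11}$$

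Likewise, $\Phi(\mathbf Z)$ converges to $\phi:=\sum_l\vartheta_l\mathbb E\Phi(Z_l)$.

Fix a small $\theta>0$. Let $\mathcal E$ be the event that all these quantities are within $\theta$ of their limits. For large $N$, $\Pr\mathcal E\ge1/2$. Implicit constants below depend on neither $N$ nor $\theta$.

*Step 2: the decoy.* Fix a block and drop its index. In terms of $\mathbf q=C_j(\mathbf u-\bar{\mathbf u})$, define

$$\delta^0=\bar{\mathbf v}+\frac{t+\langle\boldsymbol\eta,\mathbf q\rangle}{\|\mathbf p\|^2}\,\mathbf p.$$

The resulting plant is deterministic. On it, every $\mathbf u\in\mathcal U^N$ has cost at least

$$\boldsymbol\ell(\mathbf u,\mathbf v)=\boldsymbol\ell(\bar{\mathbf u},\bar{\mathbf v})+2\sum_jt_j=R\phi+c+\Delta+O(1/N).\tag{12}$$

*Step 3: room for a hidden direction.* On $\mathcal E$, put

$$\mathbf w=\frac{\mathbf h-t\mathbf p/\|\mathbf p\|^2}{\|\mathbf e\|^2},\qquad A^0=\frac{\mathbf p\langle\boldsymbol\eta,\cdot\rangle}{\|\mathbf p\|^2},\qquad A^1=A^0+\mathbf w\langle\mathbf e,\cdot\rangle.$$

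Suppose first that (11) holds exactly. Then $\|A^0\|<1$. Write a nonzero vector as $\mathbf z=z_1\mathbf p/\|\mathbf p\|+\mathbf z_\perp$, with $\mathbf z_\perp\perp\mathbf p$. By the Cauchy–Schwarz inequality,

$$\begin{aligned}\|(A^1)^*\mathbf z\|^2&=z_1^2\Big(1-\frac b{\|\mathbf p\|^2}\Big)+\frac{\big(\langle\mathbf h,\mathbf z_\perp\rangle-tz_1/\|\mathbf p\|\big)^2}{\|\mathbf e\|^2}\\&\le z_1^2\Big(1-\frac b{\|\mathbf p\|^2}\Big)+\frac{\|\mathbf h\|^2+t^2/b}{\|\mathbf e\|^2}\Big(\|\mathbf z_\perp\|^2+\frac{bz_1^2}{\|\mathbf p\|^2}\Big)<\|\mathbf z\|^2.\end{aligned}$$

The last step uses $t^2/b<a$. Both operator norms depend continuously on the two Gram matrices. Hence there is a constant $\varrho>0$ such that $\|A^0\|,\|A^1\|\le1-\varrho$ on $\mathcal E$ for all sufficiently small $\theta$.

*Step 4: the true plant.* Choose $\psi\in C^\infty(\mathbb R)$ that vanishes on $(-\infty,0]$ and satisfies $0\le\psi'\le1$ and $\psi(s)\ge s-\theta$. On $\mathcal E$, define each block by

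$$\delta=\delta^0+\psi\Big(\langle\mathbf e,\mathbf q\rangle-\theta\sqrt{1+\|\mathbf q\|^2}\Big)\mathbf w.\tag{13}$$

Its Jacobian is $(1-\psi')A^0+\psi'A^1$ plus an operator of norm at most $\theta\|\mathbf w\|=O(\theta)$. It therefore satisfies (4) for small $\theta$.

At $\mathbf u=\mathbf U$ we have $\mathbf q=\mathbf e$, so $\delta=\bar{\mathbf v}+\mathbf h+O(\theta)$. The residual at this input is thus $\mathbf V+O(\theta)$, and

$$J^\star\le\phi+O(\theta).\tag{14}$$

*Step 5: indistinguishability.* Fix the algorithm's random seed and run it on the decoy. Its $T$ measured inputs and its returned input do not depend on $\mathbf Z$. By (3), the argument of $\psi$ is negative at all these inputs and in all blocks, except with probability at most

$$2r(T+1)e^{-N\theta^2/(2D^2)}\tag{15}$$

conditional on $\mathcal E$.

Outside this exceptional event, the two plants agree in a neighborhood of each of these inputs. By induction on the measurements, the algorithm behaves identically on both. Then (12) and (14) give

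$$J(\hat{\mathbf u})\ge RJ^\star+c+\Delta/2,\qquad J^\star\le\phi+1,$$

for small $\theta$ and large $N$. This violates (5) whenever $\varepsilon<\Delta/(2\phi+4)$.

Averaging over the seed, some realization in $\mathcal E$ has success probability at most (15). Any $0<\chi<\theta^2/(4D^2)$ now gives the assertion. ∎

This completes the proof of Theorem 1.

**Remark 1 (Affine plants).** The lower bound persists for convex steady-state problems if the sensors are imperfect. Suppose $\mathcal U$ is bounded and only $\mathbf y$ is measured, with an adversarial error of any fixed positive size in each coordinate. Replace (13) by the affine map $\delta^0+\langle\mathbf e,\mathbf q\rangle\mathbf w$. Its Jacobian is $A^1$, and (14) still holds. The components of $\mathbf w$ are bounded. By (3) applied to $\pm\mathbf e$, the output at a fixed input is within $O(\theta)$ of the decoy's in every coordinate, except with exponentially small probability. For small $\theta$, the sensor can therefore report the decoy's output. Step 5 then applies, with an additional $O(\theta)$ error in the final cost.

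## V. Application to feedback design

For general costs, Proposition 3 builds $K$ one point at a time. We now give explicit designs. Theorems 2 and 3, including the lower bound, concern a single plant with no repeated units, for which

$$\|\partial\pi(u)-\Pi\|\le\gamma\qquad(u\in\mathcal U).\tag{16}$$

Here $\gamma>0$ and $J(u)=f(u)+g(\pi(u))$.

### A. A Jacobian that is robustly stable by design

**Theorem 2 (Shrunken Jacobian).** *Let $\mathcal U$ be closed and convex. Let $f\ge0$ be $\mu$-strongly convex with Lipschitz gradient, and let $g\ge0$ be convex with $L$-Lipschitz gradient. Set*

$$\kappa=\frac{\gamma^2L}\mu,\qquad\hat\Pi=\frac\Pi{1+\kappa}.$$

*For every plant satisfying (16), the operator $F$ in (1) is $\frac34\mu$-strongly monotone. For small $\tau$, the OAG algorithm converges geometrically to a point $\bar u$ with*

$$f(\bar u)+\frac{g(\pi(\bar u))}{1+\kappa}\le J^\star.\tag{17}$$

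*In particular, $J(\bar u)\le(1+\kappa)J^\star$.*

*Proof.* Put $\theta=1/(1+\kappa)$, so that $\theta\kappa=1-\theta$. Consider inputs $u,u'\in\mathcal U$ with outputs $y,y'$. Let $s=u'-u$, $p=\nabla g(y)$ and $p'=\nabla g(y')$. By (16), $|y'-y-\Pi s|\le\gamma|s|$. Adding two copies of (2) gives $(p'-p)^{\mathsf T}(y'-y)\ge|p'-p|^2/L$. Hence

$$(F(u')-F(u))^{\mathsf T}s\ge\mu|s|^2+\theta\Big(\frac{|p'-p|^2}L-\gamma|p'-p||s|\Big)\ge\mu\Big(1-\frac{\theta\kappa}4\Big)|s|^2.$$

Since $\theta\kappa<1$ and $F$ is Lipschitz, Proposition 1 applies.

Now take $u=\bar u$, so that $F(u)^{\mathsf T}s\ge0$. Strong convexity and (2) give

$$\begin{aligned}f(u')+\theta g(y')-f(u)-\theta g(y)&\ge\frac\mu2|s|^2-\theta\gamma|p||s|+\frac\theta{2L}|p'-p|^2\\&\ge\frac\theta{2L}\big(|p'-p|^2-(1-\theta)|p|^2\big)\\&=\frac\theta{2L}\big(\theta|p-p'/\theta|^2-\kappa|p'|^2\big)\\&\ge-(1-\theta)g(y').\end{aligned}$$

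Thus $f(u)+\theta g(y)\le J(u')$ for all $u'\in\mathcal U$, which is (17). The ratio follows from $f\ge0$. ∎

The left side of (17) is available from one measurement at equilibrium. The loop therefore supplies its own lower bound on the global optimum. Remark 2 shows that the ratio is sharp.

### B. Quadratic costs with structured uncertainty

Return to Assumption 1, with $\mathcal U=\mathbb R^n$ and $\Phi(z)=z^{\mathsf T}Sz$ for some $S\succ0$. Let $E=\operatorname{blkdiag}(C^{\mathsf T},I)$ and

$$\Theta(\alpha)=\operatorname{blkdiag}(\alpha_1I,\dots,\alpha_rI,-\alpha_1I,\dots,-\alpha_rI),$$

partitioned like $(Cu,v)$.

**Proposition 6 (A lossless LMI).** *For $t>0$, the pair $(1+t^{-2},0)$ is attainable if and only if there are $\alpha,\beta$ with*

$$S\succeq E\Theta(\alpha)E^{\mathsf T},\qquad E^{\mathsf T}S^{-1}E+\Theta(\beta)\succeq0,\qquad\begin{bmatrix}\alpha_j&t\\t&\beta_j\end{bmatrix}\succeq0\quad\text{for all }j.\tag{18}$$

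*In that case there is a linear certified law.*

*Proof.* Put $\varphi=(-\eta,p)$. The function $\ell_0+2(E\varphi)^{\mathsf T}z$ is a minorant exactly when $\ell_0\le-\varphi^{\mathsf T}E^{\mathsf T}S^{-1}E\varphi$. Let $\Sigma$ be the covariance of $Z$. Maximizing over $\ell_0$ and $\mathbb EZ$ gives

$$\Gamma_R(\alpha',\beta')=\sup_{\varphi,\ \Sigma\succeq0}\Big\{\operatorname{tr}\big[(E\Theta(\alpha')E^{\mathsf T}-RS)\Sigma\big]-\varphi^{\mathsf T}\big[(1-\tfrac1R)E^{\mathsf T}S^{-1}E+\Theta(\beta')\big]\varphi\Big\}.$$

For $R=1+t^{-2}$, substitute $\alpha'=R\alpha$ and $\beta'=(1-1/R)\beta$. The supremum is $0$ if the first two LMIs hold, and $+\infty$ otherwise. The condition $\alpha_j'\beta_j'\ge1$ becomes $\alpha_j\beta_j\ge t^2$. Theorem 1 gives the equivalence.

For the law, take the weights associated with $(\alpha',\beta')$ and define

$$\mathcal H(\omega)=\Phi(\omega)+\sup_z\big[Q(\omega-\hat z)-R\,\Phi(z)\big].$$

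This is a quadratic form on a subspace and $+\infty$ off it, and it is strongly convex in $x$. By Lemma 1 with $k=0$, its minimum over the subspace $\mathcal X$ is nonpositive for each $\xi$. The minimizer $K(\xi)$ is therefore linear in $\xi$ and yields safe pairs. Taking $z=0$ in (6) gives $|K(\xi)|_P\le|\xi|_P$. ∎

Maximizing $t$ in (18) is a semidefinite program, and its value gives the best attainable ratio.

### C. Least squares with an arbitrary nominal Jacobian

Let $f=|u|^2$, $g=|y|^2$, $\mathcal U=\mathbb R^n$ and $n>m$. Take a singular value decomposition $\Pi=\sum_{i=1}^m\sigma_i\mathsf l_i\mathsf r_i^{\mathsf T}$, with $\sigma_m$ the smallest singular value. Let $\kappa_i$ be the positive root of

$$\kappa_i^2+(1+\sigma_i^2-\gamma^2)\kappa_i=\gamma^2,$$

and define

$$\hat\sigma_i=\frac{\sigma_i}{1+\kappa_i},\qquad\hat\Pi=\sum_i\hat\sigma_i\mathsf l_i\mathsf r_i^{\mathsf T}.$$

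The defining equation implies

$$\kappa_i\le\kappa_m\le\gamma^2,\qquad\gamma^2=\kappa_i(1+\sigma_i\hat\sigma_i).\tag{19}$$

**Theorem 3 (Optimal Jacobian).** *With this $\hat\Pi$ and small $\tau$, the OAG algorithm converges geometrically on every plant satisfying (16), and $J(\bar u)\le(1+\kappa_m)J^\star$.*

*Conversely, for every $1\le R<1+\kappa_m$ there is $\chi>0$, depending only on $R,\gamma,\sigma_m$, with the following property. Every algorithm with $T$ measurements achieves $J(\hat u)\le RJ^\star$ with probability at most $(T+1)e^{-\chi(n-m)}$ on some such plant.*

*Proof.* Let $W=(I+\hat\Pi^{\mathsf T}\Pi)^{-1}\succ0$. Then $\frac12WF(u)=u+W\hat\Pi^{\mathsf T}(\pi(u)-\Pi u)$. By (19),

$$\gamma^2\|W\hat\Pi^{\mathsf T}\|^2=\max_i\frac{\kappa_i}{1+\kappa_i}\cdot\frac{\sigma_i\hat\sigma_i}{1+\sigma_i\hat\sigma_i}<1.$$

So $F$ is strongly monotone for the inner product defined by $W$, and Proposition 1 gives convergence.

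In singular coordinates, the form $q(u,y)=\gamma^2|u|^2-|y-\Pi u|^2$ splits into $\gamma^2I_{n-m}$ and the blocks

$$\begin{bmatrix}\gamma^2-\sigma_i^2&\sigma_i\\\sigma_i&-1\end{bmatrix}.$$

Each block has eigenvalues $\kappa_i$ and $-\gamma^2/\kappa_i$, and the first has eigenvector $(1,\hat\sigma_i)$. The positive eigenspace of $q$ is therefore the graph of $\hat\Pi$. The negative eigenspace is $\{u+\hat\Pi^{\mathsf T}y=0\}$, which contains the equilibrium $\bar z=(\bar u,\pi(\bar u))$.

Let $\lambda_+$ be the largest eigenvalue, and let $\lambda_-$ be the least modulus of a negative eigenvalue. Split any point $z=(u,\pi(u))$ as $z_++z_-$ along the two eigenspaces. By (16),

$$0\le q(z-\bar z)\le\lambda_+|z_+|^2-\lambda_-|z_--\bar z|^2.$$

Consequently,

$$|\bar z|^2\le\Big(|z_-|+\sqrt{\lambda_+/\lambda_-}\,|z_+|\Big)^2\le(1+\lambda_+/\lambda_-)|z|^2.\tag{20}$$

Here $\lambda_+=\gamma^2$ and $\lambda_-=\gamma^2/\kappa_m$, which proves the upper bound.

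For the converse, drop the index $m$. By (19),

$$\gamma^2-(\sigma-\hat\sigma)^2=\kappa(1+\hat\sigma^2).$$

Choose $w>0$ with $(R-1)(1+\hat\sigma^2)<w^2<\kappa(1+\hat\sigma^2)$. Let $e$ be a unit vector with independent uniform coordinates $\pm(n-m)^{-1/2}$ in an orthonormal basis of $\{\mathsf r_1,\dots,\mathsf r_m\}^\perp$. With $\psi$ as in (13), define

$$\pi(u)=\Pi u+\mathsf l\Big[1-(\sigma-\hat\sigma)\mathsf r^{\mathsf T}u-w\,\psi\big(e^{\mathsf T}u-\theta\sqrt{1+|u|^2}\big)\Big].$$

The gradient of the bracket has norm at most $\sqrt{(\sigma-\hat\sigma)^2+w^2}+\theta w$. This is at most $\gamma$ for small $\theta$.

Wherever $\psi$ vanishes, the cost is at least

$$(\mathsf r^{\mathsf T}u)^2+(1+\hat\sigma\mathsf r^{\mathsf T}u)^2\ge(1+\hat\sigma^2)^{-1}.$$

At $u=(we-\hat\sigma\mathsf r)/(1+\hat\sigma^2+w^2)$, the cost is $(1+\hat\sigma^2+w^2)^{-1}+O(\theta)$. The ratio of these two costs exceeds $R$ for small $\theta$.

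By (3), the argument of $\psi$ at a fixed input is negative except with probability at most $e^{-(n-m)\theta^2/2}$. Step 5 of Proposition 5, with the decoy obtained by deleting the $\psi$ term, gives the claim with $\chi=\theta^2/2$. ∎

**Remark 2 (Sharpness of Theorem 2).** Given any $\Pi,\gamma,\mu,L$, take $f=\frac\mu2|u|^2$, $g=\frac L2y_1^2$ and $\mathcal U=\{u:(\Pi u)_1=0\}$, and perturb only the first output. After scaling, this is the problem of Theorem 3 with one output, at least $n-1$ inputs, zero nominal Jacobian and squared error bound $\kappa$. Its threshold is $1+\kappa$. Thus, for every nominal Jacobian, guaranteeing a smaller ratio over the class in Theorem 2 requires $e^{\Omega(n)}$ measurements.

## VI. Examples and applications

### A. A network of scalar units

Let $f=u^2$, $g=y^2$, $\mathcal U=\mathbb R$ and $\|\partial\pi-I\|\le2$. With the nominal Jacobian, the OAG algorithm has no finite ratio. Indeed, on the plant $\pi(\mathbf u)=-\mathbf u$ every input is an equilibrium, although $J^\star=0$. Theorem 2 gives the ratio $5$ with $\hat\Pi=I/5$.

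For Proposition 6 we have $S=\left[\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right]$ and $E=\operatorname{diag}(2,1)$. For nonnegative multipliers, the first two LMIs reduce to $\alpha\le(\sqrt5-1)/4$ and $\beta\le\sqrt5-1$. The optimal ratio is therefore

$$R^\star=\frac{5+\sqrt5}2\approx3.618.$$

The OAG algorithm attains it with $\hat\Pi=(\sqrt5-2)I$, by the argument leading to (20) with $\lambda_\pm=\sqrt5\pm1$. Guaranteeing the ratio $3.61$ requires exponentially many measurements.

### B. A distribution feeder

The voltage regulation problem in [1, Sec. VI-B] has $\mu=L=2$, and its authors estimate $\gamma=1.43$ by sampling. If this bound holds throughout the input set, then $\kappa\approx2.045$. Dividing their nominal Jacobian by $1+\kappa$ gives a convergent loop whose cost is within a factor $3.05$ of the global optimum of the soft-constrained AC problem. The same rule guarantees convergence for any penalty weight, with $\kappa$ scaled accordingly. With only 36 inputs, this feeder is too small for our lower bounds to be informative.

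## VII. Conclusions

We determined exactly which guarantees feedback-based optimization can attain on large networks with Lipschitz model error. A robustly monotone loop with a fixed model attains all of them, and subexponentially many measurements cannot improve on it, even with exact derivatives. We also obtained approximate Jacobians that are robustly stable by design and have optimal approximation ratios.

These are worst-case statements, so learning may still help on particular plants or under stronger prior information. Theorem 1 assumes a static plant whose uncertainty blocks are driven by the input and can be separated in the measured residual. Removing these assumptions, and computing the optimal law efficiently for general nonquadratic costs, remain open.

## References

[1] M. Colombino, J. W. Simpson-Porco and A. Bernstein, "Towards robustness guarantees for feedback-based optimization," arXiv:1905.07363, 2019.

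[2] A. Hauswirth, Z. He, S. Bolognani, G. Hug and F. Dörfler, "Optimization algorithms as robust feedback controllers," *Annual Reviews in Control*, 2024.

[3] J. W. Simpson-Porco, "Analysis and synthesis of low-gain integral controllers for nonlinear systems," arXiv:2003.01348.

[4] W. Wang, Z. He, G. Belgioioso, S. Bolognani and F. Dörfler, "Decentralized feedback optimization via sensitivity decoupling: Stability and sub-optimality," arXiv:2311.09408.

[5] M. Bianchi and F. Dörfler, "A stability condition for online feedback optimization without timescale separation," arXiv:2412.10964.

[6] W. Chan et al., "Robust feedback optimization with model uncertainty: A regularization approach," preprint, 2025.

[7] M. Picallo et al., "Adaptive real-time grid operation via online feedback optimization with sensitivity estimation," arXiv:2110.00954.

[8] Z. He, S. Bolognani, J. He, F. Dörfler and X. Guan, "Model-free nonlinear feedback optimization," arXiv:2201.02395.

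[9] G. Robert and G. Bianchin, "Direct search methods for online nonconvex optimization under inexact bandit feedback," arXiv:2608.08979.

[10] P. P. Khargonekar and K. Poolla, "Uniformly optimal control of linear time-invariant plants: Nonlinear time-varying controllers," *Systems & Control Letters*, vol. 6, 1986.

[11] L.-L. Xie and L. Guo, "How much uncertainty can be dealt with by feedback?" *IEEE Trans. Automatic Control*, vol. 45, 2000.

[12] A. Packard, "Gain scheduling via linear fractional transformations," *Systems & Control Letters*, vol. 22, 1994.

[13] M. D. Kirszbraun, "Über die zusammenziehende und Lipschitzsche Transformationen," *Fundamenta Mathematicae*, vol. 22, 1934.

[14] J.-E. Martínez-Legaz and B. F. Svaiter, "Minimal convex functions bounded below by the duality product," *Proc. Amer. Math. Soc.*, vol. 136, pp. 873–878, 2008.

[15] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

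[16] P. Raghavendra, "Optimal algorithms and inapproximability results for every CSP?" *Proc. STOC*, 2008.

[17] J. Vondrák, "Symmetry and approximability of submodular maximization problems," *SIAM J. Computing*, vol. 42, 2013.

[18] F. Facchinei and J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*. Springer, 2003.

[19] R. T. Rockafellar, *Convex Analysis*. Princeton University Press, 1970.

[20] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[21] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, 1963.
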